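\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\Up}{\Upsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\lip}{LiPr}
\DeclareMathOperator{\sht}{ShTu}
\DeclareMathOperator{\wet}{WeTu}
\DeclareMathOperator{\cer}{ESR}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Small Jumps, Trading Volume, and the Liquidity Premium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For geometric Brownian motion and small transaction costs, the liquidity premium is known to be three quarters of the spread times share turnover. We determine how far this relation extends when the log-price is a L\'evy process of unbounded variation, with integrable returns and log-returns. The investor has power utility, a long horizon, and a frictionless risky weight strictly between zero and one. As the spread vanishes, the factor converges to $3/4$ if and only if the truncated variance of the log-price is slowly varying at zero. In general the factor need not converge, but its limit points lie in $[1/2,1]$, and in $[1/2,3/4]$ if small jumps are symmetric or one-sided. The only possible limit is $(1+\alpha)/4$, where $\alpha$ is the Blumenthal--Getoor index. We also find welfare up to the order of the spread, and turnover at the leading order, with no regularity condition on small jumps.
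\end{abstract}

\section{Introduction}

Without frictions, an investor with power utility keeps constant portfolio weights whenever returns are stationary and independent, whether or not prices jump \citep{nutz}. With a bid-ask spread the fine structure of prices matters, because it determines how much trading is needed to stay close to these weights.

For geometric Brownian motion, \citet*{ggms} solve the long-run problem of \citet{dl} with a small spread $\ve$. Their main theorem gives the optimal policy, its welfare, and its trading volume. It implies that the liquidity premium ($\lip$) and share turnover ($\sht$) satisfy
\begin{equation}\label{eq:law}
\lip\approx\frac34\,\ve\sht ,
\end{equation}
with a constant that depends on no parameter of the model. The formal arguments of \citet{kmk} lead to the same proportion for general continuous prices: two thirds of the welfare loss are paid as trading costs, and one third is due to displacement from the frictionless portfolio.

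This paper asks to what extent \eqref{eq:law} is independent of the model itself. The log-price is any L\'evy process of unbounded variation with integrable returns and log-returns, and the frictionless risky weight lies in $(0,1)$. In this setting we obtain three results.

First, we characterize the markets in which \eqref{eq:law} holds. The ratio $\lip/(\ve\sht)$ tends to $3/4$ if and only if the truncated variance of the log-price is slowly varying at zero. A Brownian component is sufficient, but not necessary.

Second, in all other markets the relation survives as a pair of inequalities:
\[
\frac12\le\liminf_{\ve\downarrow0}\frac{\lip}{\ve\sht}\le\frac{1+\alpha}4\le\limsup_{\ve\downarrow0}\frac{\lip}{\ve\sht}\le1,
\]
where $\alpha\in[1,2]$ is the Blumenthal--Getoor index. The lower bound is attained. If small jumps are symmetric or one-sided, the upper bound improves to $3/4$, so that geometric Brownian motion is an extreme case. We do not know whether $3/4$ is an upper bound without this condition.

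Third, we identify welfare up to an error of order $\ve$, and turnover at the leading order. The gap equation of \citet{ggms} is replaced by a scalar equation in the mean time that the range of the log-price takes to exceed a given level.

The main difficulty is that the usual explanation of the constant in \eqref{eq:law} is a scaling argument \citep{rogers}, while a general L\'evy process has no scaling limit. We replace scaling with inequalities among the variance, the trading rate, and the exit times of a reflected process, which hold at every width of the no-trade region (Lemma~\ref{lem:key}).

Several ingredients come from earlier work. \citet*{fos} study no-trade regions with jumps and consumption. \citet{js} use Schauder's theorem to find concave solutions of the long-run Bellman equation in L\'evy markets with discrete trading dates, and our construction of the optimal policy starts from a fixed point of the same kind. \citet{mo} prove that reflection is optimal in ergodic singular control problems for L\'evy processes, and work out the stable case. Lemma~\ref{lem:width} is a version of their result for quadratic costs. For stable-like jumps, the trade-off between tracking error and trading costs that gives a loss of order $\ve^{2/(1+\alpha)}$ appears in the work of \citet{rt} on discrete hedging. Accordingly, we claim neither the form of the optimal policy nor this exponent as the contribution. It lies in the link between premium and volume for arbitrary small jumps. Unlike \citet{ggms}, we do not treat leverage, and for geometric Brownian motion their error terms are finer than ours.

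Section 2 contains the model and the main result, and Section 3 its implications. Section 4 gives an informal derivation, and Section 5 concludes. The proofs are in the appendix.

\section{Model and Main Result}

The safe asset is $S^0_t=e^{rt}$. The risky asset is bought at $S_t=S_0e^{rt+X_t}$ and sold at $(1-\ve)S_t$, where $\ve\in(0,1)$, and $X$ is a L\'evy process with Gaussian coefficient $\sigma\ge0$ and L\'evy measure $\nu$. The filtration is the usual augmentation of the one generated by $X$. Risk aversion is $0<\gamma\ne1$, and $p=1-\gamma$. With $\mu=\log E[e^{X_1}]$, a constant risky weight $\pi\in[0,1]$ has the frictionless equivalent safe rate $r+g(\pi)$, where
\[
g(\pi)=\pi\mu-\frac{\gamma\sigma^2}2\pi^2+\int\Big(\frac{(1+\pi(e^z-1))^p-1}{p}-\pi(e^z-1)\Big)\nu(dz).
\]

\begin{assumption}\label{ass}
\begin{inparaenum}[(a)]
\item $\int_{|z|>1}(|z|+e^z)\nu(dz)<\infty$.
\item $X$ has unbounded variation: $\sigma>0$ or $\int_{|z|\le1}|z|\nu(dz)=\infty$.
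\item The maximizer $\pi_*$ of $g$ lies in $(0,1)$.
\end{inparaenum}
\end{assumption}

The function $g$ is strictly concave and smooth on $(0,1)$, while $g(1)=-\infty$ is possible. Set
\[
\kappa=-g''(\pi_*),\qquad\omega=\pi_*(1-\pi_*),\qquad \pi(y)=\frac{e^y}{1+e^y},\qquad y_*=\log\frac{\pi_*}{1-\pi_*},\qquad\delta=-\log(1-\ve).
\]

A \emph{strategy} $(\varphi^0,\varphi)$ records the safe and risky units held. It is adapted, right-continuous and of finite variation, and starts from $(\varphi^0_{0-},\varphi_{0-})\in\mathbb R_+^2\setminus\{0\}$. A trade at time $t$ takes place after any price jump at $t$. In terms of cumulative purchases $\varphi^\uparrow$ and sales $\varphi^\downarrow$, the budget equation is $S^0_td\varphi^0_t=-S_td\varphi^\uparrow_t+(1-\ve)S_td\varphi^\downarrow_t$.

\begin{definition}
A strategy is \emph{admissible} if $\Xi^\varphi=\varphi^0S^0+(1-\ve)S\varphi^+-S\varphi^-\ge0$. It is \emph{long-run optimal} if, among admissible strategies, it attains the largest value $\cer$ of
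\[
\liminf_{T\to\infty}\frac1T\log E\big[(\Xi^\varphi_T)^p\big]^{1/p}.
\]
The \emph{liquidity premium} is the reduction in expected return that has the same effect as the spread:
\[
r+\max_{\pi\in[0,1]}\{g(\pi)-\pi\lip\}=\cer.
\]
\end{definition}

Share turnover $\sht$ is the long-run average of $|d\log\varphi_t|$.\footnote{For continuous trading this is shares traded over shares held, as in \citet{ggms}. For a block trade, the logarithm updates the number of shares held while the block is executed.} Wealth turnover $\wet$ is the long-run average of value traded over wealth, both computed at the price of the trade.

The \emph{band policy} on $[l,u]$ trades minimally to keep $\Up_t=\log(\varphi_tS_t/\varphi^0_tS^0_t)$ in $[l,u]$. After an initial trade,
\begin{equation}\label{eq:refl}
\Up_t=\Up_0+X_t+L_t-U_t,
\end{equation}
where the increasing processes $L$ and $U$ grow only when $\Up_t=l$ and $\Up_t=u$, respectively. At trading prices, the risky weights at the boundaries are $\pi_-=\pi(l)$ and $\pi_+=\pi(u-\delta)$. For a band of width $h$, define
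\[
v(h)=\text{stationary variance of }\Up,\qquad
\ell(h)=\lim_{T\to\infty}\frac{L_T+U_T}T,\qquad
Q(h)=\int_0^hE[\theta_x]\,dx .
\]
Here $\theta_x$ is the first time that the range $\osc_tX=\sup_{s\le t}X_s-\inf_{s\le t}X_s$ exceeds $x$. The small moves of $X$ are summarized by the \emph{truncated variance} $V$ and by its transform $J$:
\[
V(x)=\sigma^2+\int_{|z|\le x}z^2\nu(dz),\qquad
J(x)=\int_x^\infty\frac{V(y)}{y^2}dy=\frac{\sigma^2}x+\int\Big(\frac{z^2}x\wedge|z|\Big)\nu(dz).
\]
The Blumenthal--Getoor index is $\alpha=\inf\{s:\int_{|z|\le1}|z|^s\nu(dz)<\infty\}$ if $\sigma=0$, and we set $\alpha=2$ if $\sigma>0$. We call $X$ \emph{regular} if $V$ is regularly varying at zero and, in case $1<\alpha<2$, the share $\int_{0<z\le x}z^2\nu(dz)/V(x)$ converges as $x\downarrow0$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, for each $\ve\in(0,1)$ there is a long-run optimal band policy, and for these policies the following statements hold as $\ve\downarrow0$.
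\begin{enumerate}[i)]
\item \emph{(Equivalent Safe Rate)}\\
With the width $h$ defined in $iii)$,
\[
\cer=r+g(\pi_*)-\frac{\kappa\omega^2}2v(h)-\frac{\ve\omega}2\ell(h)+O(\ve).
\]

\item \emph{(Liquidity Premium)}\\
$\lip=(r+g(\pi_*)-\cer)/\pi_*+O(\ve^{4/3})$. The premium is bounded above and below by positive multiples of $\min_{x>0}\{x^2+\ve J(x)\}$.

\item \emph{(Trading Policy)}\\
Let $h$ be the unique solution of
\begin{equation}\label{eq:width}
Q(h)=\frac{\ve}{\kappa\omega}.
\end{equation}
The band of width $h$ in which $\Up$ has stationary mean $y_*$ attains $\cer$ up to $O(\ve)$.

\item \emph{(Trading Volume)}\\
The optimal band policy has $\sht\sim(1-\pi_*)\ell(h)$ and $\wet\sim\omega\ell(h)$.

\item \emph{(Premium and Volume)}\\
The ratio $\cR(\ve)=\lip/(\ve\sht)$ satisfies
\begin{equation}\label{eq:bounds}
\frac12\le\liminf_{\ve\downarrow0}\cR(\ve)\le\frac{1+\alpha}4\le\limsup_{\ve\downarrow0}\cR(\ve)\le1,
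\end{equation}
and
\begin{equation}\label{eq:iff}
\lim_{\ve\downarrow0}\cR(\ve)=\frac34\quad\text{if and only if}\quad V\text{ is slowly varying at zero.}
\end{equation}
Suppose that small jumps are symmetric or one-sided, in that $\int|z|\,|\nu-\tilde\nu|(dz)<\infty$ for a L\'evy measure $\tilde\nu$ that is symmetric, or carried by $(0,\infty)$ or by $(-\infty,0)$. Then $\limsup_{\ve\downarrow0}\cR(\ve)\le3/4$.

\item \emph{(Asymptotics)}\\
If $X$ is regular, then $\cR(\ve)\to(1+\alpha)/4$. If also $\alpha>1$, then $X_{x^2/V(x)}/x$ converges in law as $x\downarrow0$ to a centered $\alpha$-stable variable $Z_1$. Let $\rho=P(Z_1>0)$, and let $\zeta$ be the modulus of its characteristic exponent at $1$. Then
\begin{gather*}
\frac{h^3}{V(h)}\sim\frac{\zeta\,\Gamma(1+\alpha)\Gamma(2+\alpha)}{\Gamma(1+\alpha\rho)\Gamma(1+\alpha-\alpha\rho)}\,\frac{\ve}{\kappa\omega},
\qquad
\lip\sim\frac{\kappa\omega^2}{2\pi_*}\,\frac{\rho(1-\rho)}{\alpha-1}\,h^2,\\
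\pi_-=\pi_*-\rho\,\omega h+o(h),\qquad\pi_+=\pi_*+(1-\rho)\,\omega h+o(h).
\end{gather*}
\end{enumerate}
\end{theorem}

By $ii)$ and $iv)$, the statements on $\cR$ also hold for the ratio of the welfare loss $r+g(\pi_*)-\cer$ to $\ve\wet$. The optimal policies in the theorem are those constructed in the following auxiliary result.

\begin{theorem}\label{th:shadow}
Under Assumption~\ref{ass}, for each $\ve\in(0,1)$ there are real numbers $l<u$ and $\beta$, and a nonincreasing Lipschitz function $f:[l,u]\to[-\delta,0]$ with $f(l)=0$ and $f(u)=-\delta$, with the following properties. The band policy $\varphi$ on $[l,u]$ is long-run optimal, both with transaction costs and for the frictionless \emph{shadow price} $\tilde S=Se^{f(\Up)}$. Its equivalent safe rate is $r+\beta$, where $0<\beta\le g(\pi_\pm)$. For a constant $G_0>0$, all $T$, and all admissible $\psi$ with the same initial position,
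\begin{equation}\label{eq:finite}
E[(\Xi^\psi_T)^p]^{1/p}\le G_0e^{(r+\beta)T}\le\frac1{1-\ve}E[(\Xi^\varphi_T)^p]^{1/p}.
\end{equation}
\end{theorem}

\section{Implications}

\subsection{Trading Strategies}

Equation \eqref{eq:width} separates preferences from price dynamics. Its right-hand side depends on the spread and on the frictionless problem, and its left-hand side only on the growth of the high-low range of the log-price. For $\sigma>0$ it gives $h\sim(6\sigma^2\ve/\kappa\omega)^{1/3}$ and $\rho=1/2$. Without jumps $\kappa=\gamma\sigma^2$, and we recover the leading terms in Theorem 2.2 of \citet{ggms}.

The symmetry of their trading boundaries does not survive skewed jumps. If a regular process with $1<\alpha<2$ jumps only downwards, then $\rho=1/\alpha$. The buy boundary is then $1/(\alpha-1)$ times as far from $\pi_*$ as the sell boundary, at the leading order.

\subsection{Volume, Spreads and the Liquidity Premium}

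The table applies Theorem~\ref{th:main} to four classes of models. In the last three $\sigma=0$, and the first column gives the behavior of the L\'evy density at zero.
\begin{center}
\begin{tabular}{lcc}
Small moves & Order of $\lip$ & $\lim\cR$\\ \hline
$\sigma>0$, any jumps & $\ve^{2/3}$ & $3/4$\\
$c|z|^{-3}(\log|z|)^{-2}$ & $(\ve/|\log\ve|)^{2/3}$ & $3/4$\\
$c|z|^{-1-\alpha}$, $1<\alpha<2$ (CGMY) & $\ve^{2/(1+\alpha)}$ & $(1+\alpha)/4$\\
$c|z|^{-2}$ (normal inverse Gaussian) & $\ve|\log\ve|$ & $1/2$
\end{tabular}
\end{center}
Every value in $[1/2,3/4]$ thus occurs as a limit. The limit may also fail to exist. Let $\sigma=0$, and let $\nu$ have mass $2^{-n}e^{2n^2}$ at $\pm e^{-n^2}$ for $n\ge1$. Then $\alpha=2$, but $V$ is not slowly varying, whence $\liminf\cR<\limsup\cR=3/4$.

The order of the premium depends strongly on the model, but turnover absorbs almost all of this dependence. Under Assumption~\ref{ass}, the estimate $\frac34\ve\sht$ is asymptotically between $3/4$ and $3/2$ times the true premium. With symmetric or one-sided small jumps it is asymptotically an upper bound.

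\subsection{Finite Horizons}

By \eqref{eq:finite}, no strategy improves on the equivalent safe rate of the optimal band over a horizon $T$ by more than $\delta/T$. This is of lower order than the liquidity premium, because $\lip/\ve\to\infty$.

\section{Heuristic Solution}

This section is informal, and the proofs do not rely on it. A displacement from $y_*$ to $y$ lowers the equivalent safe rate by about $\frac12\kappa\omega^2(y-y_*)^2$. A unit of $L$ or $U$ moves a fraction $\omega$ of wealth, at the cost of half the spread. The investor should therefore solve
\begin{equation}\label{eq:Lambda}
\Lambda(q)=\inf_{h>0}\{v(h)+q\ell(h)\},\qquad q=\frac\ve{\kappa\omega}.
\end{equation}
Let $\cL$ be the generator of $X$. The relative value function $\chi$ of this problem satisfies $\cL\chi+(y-y_*)^2=\Lambda$ in the band, and has slopes $-q$ and $q$ on its two sides. Differentiating twice, $\cL\chi''=-2$ inside the band and $\chi''=0$ outside. Hence $\chi''$ is twice the mean exit time, and integration across the band gives $Q(h)=q$.

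At the optimal width,
\[
\cR\approx\frac{v+Q\ell}{2Q\ell}=\frac{\Lambda(q)}{2q\Lambda'(q)}.
\]
For an $\alpha$-stable process $v\propto h^2$ and $\ell\propto h^{1-\alpha}$, so $\Lambda\propto q^{2/(1+\alpha)}$ and $\cR\approx(1+\alpha)/4$. Without scaling, the upper bounds $1$ and $3/4$ amount to $v\le Q\ell$ and $2v\le Q\ell$. The first inequality says that displacement never costs more than trading.

\section{Conclusion}

For an unlevered investor in the L\'evy markets of Assumption~\ref{ass}, the spread times turnover determines the liquidity premium up to a factor of two as the spread vanishes. The constant $3/4$ is exact precisely when the truncated variance is slowly varying, and it is an upper bound when small jumps are symmetric or one-sided. Whether it is always an upper bound remains open. It would suffice to prove $2v\le Q\ell$ for all centered compound Poisson processes.

\appendix
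\section*{Appendix}

\section{Reflected Processes and their Properties}

In this section $X$ is any non-deterministic L\'evy process with $E|X_1|<\infty$. It is \emph{centered} if $E[X_1]=0$. Throughout the appendix, $c$ denotes a positive constant that may change from line to line.

\subsection{Reflection and Approximation}

We use the following pathwise properties of \eqref{eq:refl} on $[0,h]$.

\begin{compactenum}[(R1)]
\item $(\Up,L,U)$ depends continuously on $(\Up_0,X)$, for both locally uniform and Skorokhod convergence.\footnote{\citet*{klrs} show that $\Up$, and hence $L-U$, is Lipschitz in the uniform norm. The two terms converge separately, because $[0,T]$ splits into finitely many intervals on each of which $\Up$ stays away from one barrier. Reflection commutes with time changes, which gives Skorokhod continuity.}
\item For two solutions with $\Up_0\le\Up_0'$, we have $\Up\le\Up'$. The processes $U'-U$ and $L-L'$ are nondecreasing, with sum at most $\Up_0'-\Up_0$. The two solutions coincide after $\theta_h$.
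\item Raising the upper barrier to $h'$ raises $\Up$ by an amount in $[0,h'-h]$.
\item On a time interval where $X$ oscillates by less than $h$, only one barrier acts, and by at most this oscillation.
\end{compactenum}
Properties (R2)--(R4) follow by induction for step functions, and extend to all paths by (R1).

The time $\theta_h$ has a geometric tail. By (R2), solutions started in the remote past therefore converge to a stationary solution. It is a function of the past increments of $X$, hence ergodic, and any other solution merges with it. Thus the long-run averages used below exist almost surely and in mean. The rates of $U$ and $L$ are $(\ell\pm E[X_1])/2$, because $\Up$ is bounded.

Write $\Up$ for a variable with the stationary law on $[0,h]$, and $\tau_x$ for the exit time of $X$ from $[x-h,x)$. The duality of Lindley and Siegmund \citep*[see][]{aagp} states that
\begin{equation}\label{eq:dual}
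P(\Up\ge x)=P(X_{\tau_x}\ge x),\qquad 0<x\le h.
\end{equation}
Let $\cT(y)$ be the mean exit time of $y+X$ from $[0,h]$, which is zero for $y\notin[0,h]$. By Fubini's theorem,
\begin{equation}\label{eq:Q}
Q(h)=\int_0^\infty E[(h-\osc_tX)^+]\,dt=\int_0^h\cT(y)\,dy=\int_0^hE[\tau_x]\,dx.
\end{equation}
The function $Q$ is a convex increasing bijection of $(0,\infty)$. Denote its inverse by $q\mapsto h_q$. Moreover,
\begin{equation}\label{eq:doubling}
hE[\theta_h]\le cQ(h),\qquad h_q=O(q^{1/3})\quad\text{as }q\downarrow0.
\end{equation}
To see the first bound, consider the successive moves of $X$ out of intervals of radius $x/2$. Each has mean duration at most $E[\theta_x]$, and one direction has probability at least $1/2$. Five consecutive moves in that direction create a range above $2x$, and this takes at most $62$ moves on average. By Wald's identity $E[\theta_{2x}]\le62E[\theta_x]$, while $Q(h)\ge\frac h2E[\theta_{h/2}]$. The second bound follows from $P(\osc_tX>x)\le ct/x^2$ for $x,t\le1$, which is Doob's inequality after removing the drift and the large jumps.

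Let $\cN_T$ count the successive moves of $X$ out of intervals of radius $h/3$ up to time $T$. It is a renewal process with strictly positive waiting times, so it has all exponential moments. By (R4), for each $k>0$,
\begin{equation}\label{eq:LU}
L_T+U_T\le(h+k)(1+\cN_T)+\sum_{t\le T}|\Delta X_t|1_{\{|\Delta X_t|>k\}}.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $X^n$ be integrable L\'evy processes such that $X^n_1\to X_1$ in law and
\begin{equation}\label{eq:tail}
\lim_{k\to\infty}\limsup_{n\to\infty}\int_{|z|>k}|z|\nu_n(dz)=0.
\end{equation}
Then, for each $h$, the stationary laws converge weakly, and $(v_n,\ell_n,Q_n)(h)\to(v,\ell,Q)(h)$.
\end{lemma}

\begin{proof}
The processes converge in the Skorokhod topology. Choosing $t$ with $P(|X_t|>h)>0$ shows that the tails of $\theta_h^n$ are geometric, uniformly for large $n$. Then \eqref{eq:Q} gives $Q_n\to Q$, and (R1), (R2) give the convergence of the stationary laws. By tightness, the waiting times of $\cN^n$ are uniformly unlikely to be small, so $\cN^n_T$ is bounded in $L^2$. By \eqref{eq:LU} and \eqref{eq:tail}, the variables $L^n_T+U^n_T$ are uniformly integrable, and their means converge. Finally, $|E[L^n_T+U^n_T]-T\ell_n(h)|\le h$ by (R2), and likewise for $X$.
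\end{proof}

The lemma applies to the compound Poisson processes with rate $n$ and jumps distributed as $X_{1/n}$. Indeed, write $X=M+F$, where $M$ is a square-integrable martingale and $F$ has integrable variation $\|F\|$, both L\'evy processes. Then $nE[(|X_{1/n}|-2k)^+]\le E[M_1^2]/k+E[(\|F\|_1-k)^+]$, which gives \eqref{eq:tail}. These \emph{Poisson approximations} are centered, or symmetric, whenever $X$ is.

\subsection{The Optimal Width}

Define $\Lambda(q)$ by \eqref{eq:Lambda} for all $q>0$.

\begin{lemma}\label{lem:width}
The infimum in \eqref{eq:Lambda} is attained at $h_q$. Let $\tilde X$ be another process as above, such that $(X,\tilde X)$ is a L\'evy process and $\tilde X-X$ has mean variation $b<\infty$ per unit of time. Then $|\tilde\Lambda(q)-\Lambda(q)|\le bq$. In Lemma~\ref{lem:cont}, also $\Lambda_n(q)\to\Lambda(q)$.
\end{lemma}

\begin{proof}
The first two claims follow from the inequality
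\begin{equation}\label{eq:verif}
\tilde v(h')+Q(h)\tilde\ell(h')\ge v(h)+Q(h)\ell(h)-bQ(h),\qquad h,h'>0,
\end{equation}
by taking $\tilde X=X$, and by exchanging the two processes. The Poisson approximation of the pair $(X,\tilde X)$ does not increase $b$, so it suffices to treat a compound Poisson pair.

Put $q=Q(h)$. Let $\chi$ be the convex $C^1$ function with $\chi''=2\cT$, and with slope $-q$ on $(-\infty,0]$. By \eqref{eq:Q}, its slope on $[h,\infty)$ is $q$. We have $\cL\cT=-1$ on $[0,h]$ and $\cL\cT\ge0$ elsewhere. Hence $\cL\chi+y^2$ is convex, $C^1$, and affine on $[0,h]$. For suitable constants $m$ and $\lambda$, therefore,
\[
\cL\chi(y)+(y-m)^2\ge\lambda,\qquad\text{with equality on }[0,h].
\]
Let $\tilde\Up$ be the stationary reflection of $\tilde X$ in a band of width $h'$, placed so that its mean is $m$. The mean of $\chi(\tilde\Up_t)$ is constant, and $\chi$ is $q$-Lipschitz. Thus $E[\cL\chi(\tilde\Up)]\le q(\tilde\ell(h')+b)$, which gives $\tilde v(h')+q\tilde\ell(h')\ge\lambda-bq$. For $X$ reflected in $[0,h]$, each unit of $L$ or $U$ lowers $\chi$ by exactly $q$. Hence $\lambda=E[(\Up-m)^2]+q\ell(h)\ge v(h)+q\ell(h)$, proving \eqref{eq:verif}.

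For the last claim, $\Lambda_n(Q_n(h))\to\Lambda(Q(h))$, and $\Lambda_n(q')/\Lambda_n(q)$ lies between $1$ and $q'/q$.
\end{proof}

\subsection{Displacement and Trading Costs}

The next lemma is the substitute for scaling.

\begin{lemma}\label{lem:key}
If $X$ is centered, then for all $h>0$
\begin{equation}\label{eq:key}
v(h)\le Q(h)\ell(h),\qquad h^2\le12\,Q(h)\ell(h).
\end{equation}
If in addition $X$ is symmetric, or has unbounded variation and jumps of one sign only, then
\begin{equation}\label{eq:sharp}
2v(h)\le Q(h)\ell(h).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The general case.} By Lemma~\ref{lem:cont}, assume that $X$ is compound Poisson. Put $m=E[\Up]$ and, for $x\in\mathbb R$,
\[
\phi(x)=E[(\Up-x)^+],\qquad \eta(x)=E[(\Up-m)1_{\{\Up\ge x\}}].
\]
The function $\eta$ vanishes outside $[0,h]$, and $\int\eta=v$. For $x\in[0,h]$, projecting $y$ onto $[0,h]$ lowers $(y-x)^+$ by $(y-h)^+$. Since $U$ grows at rate $\ell/2$, stationarity yields
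\begin{equation}\label{eq:tanaka}
\int\big(\phi(x-z)-\phi(x)\big)\nu(dz)=\frac\ell2,\qquad0\le x\le h.
\end{equation}
Note that $\phi(x)=m-x$ for $x\le0$ and $\phi(x)=0$ for $x\ge h$. Dynkin's formula for $\phi(x-X)$ at $\tau_x$, together with \eqref{eq:dual}, gives
\[
\frac\ell2E[\tau_x]=E[X_{\tau_x}^+]+(m-x)P(\Up\ge x)-\phi(x)=E[X_{\tau_x}^+]-\eta(x).
\]
Integrating over $x$,
\begin{equation}\label{eq:identity}
\frac{Q\ell}2+v=\int_0^hE[X_{\tau_x}^+]\,dx.
\end{equation}
By Wald's identity $E[X_{\tau_x}^+]=E[X_{\tau_x}^-]$. The integrand is therefore at least $(h-x)P(\Up<x)$, and also at least $xP(\Up\ge x)$. Use the first bound on $(0,h/2)$ and the second on $(h/2,h)$. With $\xi=|\Up-h/2|\le h/2$, this gives
\[
\frac{Q\ell}2+v\ge\frac12E[h\xi+\xi^2]\ge\frac32E[\xi^2]\ge\frac32v,
\]
that is, $v\le Q\ell$. Using instead the average of the two bounds,
\[
\frac32Q\ell\ge\frac{Q\ell}2+v\ge\frac14E[\Up^2+(h-\Up)^2]\ge\frac{h^2}8.
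\]

\emph{The symmetric case.} Again let $X$ be compound Poisson. With $K(x)=\int(z-|x|)^+\nu(dz)\ge0$, equation \eqref{eq:tanaka} reads $E[K(\Up-x)]=\ell/2$ on $[0,h]$. Consider the nonnegative form
\[
\mathcal D(f_1,f_2)=\frac12\iint(f_1(x+z)-f_1(x))(f_2(x+z)-f_2(x))\,dx\,\nu(dz)=-\int f_2\,\cL f_1 .
\]
Since $\cL\cT=-1$ on $[0,h]$, we have $\mathcal D(\cT,\cT)=Q$ and $\mathcal D(\cT,\eta)=v$. Let $\Up'$ be an independent copy of $\Up$. The set of $x$ for which both $\Up$ and $\Up'$ lie between $x$ and $x+z$ has length $(|z|-|\Up-\Up'|)^+$. Hence
\[
\mathcal D(\eta,\eta)=E[(\Up-m)(\Up'-m)K(\Up-\Up')]\le E[(\Up-m)^2K(\Up-\Up')]=\frac{v\ell}2.
\]
The Cauchy--Schwarz inequality for $\mathcal D$ now gives $v^2\le Qv\ell/2$.

\emph{The one-sided case.} The functions $v,\ell,Q$ are the same for $X$ and $-X$, so assume that there are no positive jumps. Let $\Psi(s)=\log E[e^{sX_1}]$, and let $W$ be the scale function, whose Laplace transform is $1/\Psi$. Put $W_1=\int_0^\cdot W$ and $W_2=\int_0^\cdot W_1$. We use these facts from \citet[Chapter 8]{kyp}. The function $W$ is $C^1$ and log-concave on $(0,\infty)$, with $W(0)=0$ and $W(\infty)=\infty$. From $y$, the process leaves $[0,h]$ upwards with probability $W(y)/W(h)$, and $\cT(y)=W(y)W_1(h)/W(h)-W_1(y)$. By \eqref{eq:dual} and \eqref{eq:Q},
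\[
v=\frac{2W_2}W-\frac{W_1^2}{W^2},\qquad Q=\frac{W_1^2}W-W_2 .
\]
Inequality \eqref{eq:verif} with $\tilde X=X$, used for both $(h,h')$ and $(h',h)$, shows that $\ell'=-v'/Q=(2/W)'$. As $\ell\ge0$ and $W(\infty)=\infty$, it follows that $\ell\ge2/W$. Thus it suffices to prove $3WW_2\le2W_1^2$.

The function $\Psi(s)/s^2$ is the Laplace transform of a positive measure $K$ on $[0,\infty)$, which has mass $\sigma^2/2$ at zero and density $\int(|z|-x)^+\nu(dz)$. Set $\Phi=W'*W$. Comparing Laplace transforms, almost everywhere
\[
K*\Phi=W_1,\quad K*(x\Phi)=2xW_1-3W_2,\quad K*\Phi'=W,\quad K*(x\Phi')=2xW-2W_1 .
\]
On $(0,h]$, $\Phi$ is proportional to the distribution function of a sum of two independent variables with the log-concave distribution function $W(\cdot\wedge h)/W(h)$. Such a sum again has a log-concave distribution function. This is the closure of increasing hazard rates under convolution \citep*{bmp}, applied after a reflection. Hence $\Phi'/\Phi$ is nonincreasing. The mean of $x$ under the weight $\Phi'(x)K(h-dx)$ is then at most its mean under the weight $\Phi(x)K(h-dx)$:
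\[
2h-\frac{2W_1(h)}{W(h)}\le2h-\frac{3W_2(h)}{W_1(h)}.
\]
This is the required inequality for almost all $h$, and by continuity for all $h$.
\end{proof}

Below, $\asymp$ denotes two-sided bounds with absolute constants.

\begin{lemma}\label{lem:order}
Let $X$ be centered. Then $\ell\asymp J$, and
\begin{equation}\label{eq:order}
\Lambda(q)\asymp\min_{x>0}\{x^2+qJ(x)\},\qquad\text{equivalently}\qquad\Lambda\big(x^2/J(x)\big)\asymp x^2 .
\end{equation}
Moreover, $\Lambda$ is $C^1$ with $\Lambda'(q)=\ell(h_q)$, and for $1\le k\le2$
\begin{equation}\label{eq:reg}
1-18(k-1)\le\frac{\Lambda'(kq)}{\Lambda'(q)}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_1$ be convex and $C^2$, with $|\chi_1'|\le1$ and $\chi_1''$ bounded, and put $\chi(y)=h\chi_1(y/h)$. It\^o's formula and stationarity give
\begin{equation}\label{eq:test}
E\Big[\frac{\sigma^2}2\chi''(\Up)+\int\big(\chi(\Up+z)-\chi(\Up)-z\chi'(\Up)\big)\nu(dz)\Big]\le\ell(h).
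\end{equation}
Equality holds if $\chi_1'=-1$ on $(-\infty,0]$ and $\chi_1'=1$ on $[1,\infty)$, and such a choice yields $\ell\le cJ$. The choice $\chi_1(y)=\sqrt{1+y^2}$ yields $J\le c\ell$. The upper bound in \eqref{eq:order} follows from $v(x)\le x^2$. The lower bound follows from $h_q^2+q\ell(h_q)\le13\Lambda(q)$, a consequence of \eqref{eq:key}. The two forms of \eqref{eq:order} agree because $J$ is decreasing.

The function $\Lambda$ is concave with supergradient $\ell(h_q)$, so $\ell(h_{kq})\le\ell(h_q)$. Convexity of $Q$ gives $h_{kq}\le kh_q$, and $\sqrt v$ is $1$-Lipschitz by (R3). Using the optimality of $h_q$, then $v(x)\le x^2/4$, and then \eqref{eq:key},
\[
q\big(\ell(h_q)-\ell(h_{kq})\big)\le v(h_{kq})-v(h_q)\le\tfrac32(k-1)h_q^2\le18(k-1)q\ell(h_q).
\]
Thus the supergradient is continuous, and \eqref{eq:reg} holds.
\end{proof}

\subsection{Asymptotics}

From now on $X$ has unbounded variation, so that $J(0+)=\infty$. All limits are taken as $q\downarrow0$ or $h\downarrow0$. Define
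\[
\cR_X(q)=\frac{\Lambda(q)}{2q\ell(h_q)}=\frac12+\frac{v(h_q)}{2Q(h_q)\ell(h_q)}.
\]
The rescaled process $(X_{st}/h)_{t\ge0}$ has, in place of $v,\ell,J,Q,\Lambda$, the functions
\begin{equation}\label{eq:scale}
\frac{v(hx)}{h^2},\qquad\frac sh\ell(hx),\qquad\frac shJ(hx),\qquad\frac{Q(hx)}{sh},\qquad\frac{\Lambda(shq)}{h^2}.
\end{equation}

\begin{lemma}\label{lem:index}
If $X$ is centered, then $\liminf\cR_X\le(1+\alpha)/4\le\limsup\cR_X$.
\end{lemma}

\begin{proof}
We always have $J(h)=O(1/h)$. For $\alpha<s\le2$, the bound $(z^2/h)\wedge|z|\le|z|^sh^{1-s}$ gives $J(h)=O(h^{1-s})$. Conversely, $J(h)\ge\sigma^2/h+h\nu(|z|>h)$, so $J(h)=O(h^{1-s})$ implies $\alpha\le s$. Thus
\begin{equation}\label{eq:BG}
\limsup\frac{\log J(h)}{\log(1/h)}=\alpha-1.
\end{equation}
By \eqref{eq:order}, $2/(1+\alpha)$ is then a limit point of $\log\Lambda(q)/\log q$. Since $d\log\Lambda/d\log q=1/(2\cR_X)$, every such limit point lies between the lower and upper limits of $1/(2\cR_X)$.
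\end{proof}

\begin{lemma}\label{lem:regular}
Let $X$ be regular, and centered if $\alpha=1$. Then $\cR_X\to(1+\alpha)/4$. If $\alpha>1$, the stable limit $Z_1$ in Theorem~\ref{th:main} exists, $\ell$ is regularly varying with index $1-\alpha$, and on $[0,h]$
\[
E[\Up]\sim\rho h,\qquad v(h)\sim\frac{\rho(1-\rho)}{1+\alpha}h^2,\qquad
Q(h)\sim\frac{\Gamma(1+\alpha\rho)\Gamma(1+\alpha-\alpha\rho)}{\zeta\,\Gamma(1+\alpha)\Gamma(2+\alpha)}\,\frac{h^3}{V(h)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:BG} and $J(0+)=\infty$, the index of $V$ is $2-\alpha$.

Let $\alpha>1$, and rescale with $s=h^2/V(h)$. The rescaled truncated variance tends to $x^{2-\alpha}$. If $\alpha<2$, its parts due to positive and negative jumps converge separately. The rescaled mean $E[X_1]h/V(h)$ vanishes in the limit. By Karamata's theorem, the rescaled $J$ tends to $x^{1-\alpha}/(\alpha-1)$, which gives \eqref{eq:tail}. Hence the rescaled processes converge to a centered $\alpha$-stable process $Z$. Lemma~\ref{lem:cont} and \eqref{eq:scale} yield
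\[
v(h)\sim v_1h^2,\qquad\ell(h)\sim\ell_1V(h)/h,\qquad Q(h)\sim Q_1h^3/V(h),
\]
where $v_1,\ell_1,Q_1$ are the values for $Z$ at width one. By Lemma~\ref{lem:width} and self-similarity, $x=1$ minimizes $v_1x^2+Q_1\ell_1x^{1-\alpha}$. So $2v_1=(\alpha-1)Q_1\ell_1$, and $\cR_X\to(1+\alpha)/4$.

The constants come from two known formulas for $Z$ on $[0,1]$. By \eqref{eq:dual} and the exit probabilities of \citet{rogozin}, the stationary law is Beta$(\alpha\rho,\alpha-\alpha\rho)$. The mean exit time is $\cT(y)=y^{\alpha-\alpha\rho}(1-y)^{\alpha\rho}/(\zeta\Gamma(1+\alpha))$ \citep[Remark 5 and Section 5.2]{ps}.

Now let $\alpha=1$. Karamata's theorem gives $V(kh)/h=o(J(h))$ for each $k>0$. Since $h\nu(|z|>h)\le V(kh)/h+J(h)/k$ for $k\ge1$, also $h\nu(|z|>h)=o(J(h))$. Put
\[
I(h)=2\max\Big\{\int_{z>h}z\,\nu(dz),\int_{z<-h}|z|\,\nu(dz)\Big\}.
\]
The equality case of \eqref{eq:test} gives $\ell(h)\le I(h)+cV(h)/h$. A jump $z$ forces a trade of size at least $(|z|-h)^+$, and $L$ and $U$ both have rate $\ell/2$. Therefore $\ell(h)\ge I(h)-2h\nu(|z|>h)$. As $\ell\asymp J$, we obtain $\ell\sim I$. Since $0\le I(h/k)-I(h)\le2kV(h)/h$, the function $\ell$ is slowly varying. Compare the optimal width $h_q$ with $h_q/k$, and use \eqref{eq:key}:
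\[
v(h_q)\le h_q^2/k^2+o(q\ell(h_q))\le\big(12/k^2+o(1)\big)q\ell(h_q).
\]
Since $k$ is arbitrary, $\cR_X\to1/2$.
\end{proof}

\begin{lemma}\label{lem:converse}
If $X$ is centered and $\cR_X\to3/4$, then $V$ is slowly varying at zero.
\end{lemma}

\begin{proof}
As $d\log\Lambda/d\log q\to2/3$, we have $\Lambda(kq)/\Lambda(q)\to k^{2/3}$, locally uniformly in $k>0$. Take any $h_n\downarrow0$, and let $X^n$ be the rescaling with $h=h_n$ and $s=h_n/J(h_n)$. Then $J_n(1)=1$, and $J_n(x)$ lies between $1$ and $1/x$. By \eqref{eq:order}, $\Lambda_n(1)\asymp1$ and $\Lambda_n(x^2/J_n(x))\asymp x^2$. Since $\Lambda_n(k)/\Lambda_n(1)\to k^{2/3}$, there is an absolute constant $c$ with
\begin{equation}\label{eq:Jn}
1/c\le\liminf_nxJ_n(x)\le\limsup_nxJ_n(x)\le c\qquad\text{for every }x>0.
\end{equation}

Let $m_n$ be the probability measure with mass $\sigma_n^2$ at zero, and equal to $(z^2\wedge|z|)\nu_n(dz)$ elsewhere. By \eqref{eq:Jn}, these measures are tight and \eqref{eq:tail} holds. Pass to a weakly convergent subsequence. Both $J_n(x)$ and the characteristic exponent of $X^n$ are integrals of bounded continuous functions against $m_n$. Hence $X^n$ converges to a centered L\'evy process $X^\infty$, and $xJ_\infty(x)\asymp1$. Letting $x\downarrow0$ and $x\uparrow\infty$ shows that $\sigma_\infty>0$ and $\int z^2\nu_\infty(dz)<\infty$. By Lemma~\ref{lem:width}, $\Lambda_\infty(q)=\lambda q^{2/3}$ for some $\lambda>0$ and all $q$.

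By \eqref{eq:scale}, all the processes $(X^\infty_{x^2t}/x)_{t\ge0}$ have this same function $\Lambda_\infty$. They converge to Brownian motions, with variance $\sigma_\infty^2$ as $x\downarrow0$, and with variance $\sigma_\infty^2+\int z^2\nu_\infty(dz)$ as $x\uparrow\infty$. Their variance is finite and does not depend on $x$, so \eqref{eq:tail} holds in both limits. Thus the two Brownian motions have the same $\Lambda$. For Brownian motion, $\Lambda(1)$ is proportional to the power $2/3$ of the variance, and therefore $\nu_\infty=0$.

Every limit point of $m_n$ is thus the unit mass at zero. Consequently $V(xh_n)/(h_nJ(h_n))=V_n(x)\to1$ for all $x>0$, and $V(xh_n)/V(h_n)\to1$.
\end{proof}

\section{Shadow Prices and Verification}

This section proves Theorem~\ref{th:shadow}. As in \citet{ggms}, the shadow price is a marginal rate of substitution, and the verification uses finite-horizon duality bounds in the manner of \citet{gr}. Since no explicit candidate is available, we obtain one from discrete trading dates.

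Write $A_t=\varphi^0_t$ and $B_t=\varphi_tS_t/S^0_t$ for the discounted positions. Purchases preserve $A+B$, and sales preserve $A+(1-\ve)B$. A band policy is therefore given by $B=Ae^\Up$ and
\begin{equation}\label{eq:A}
\log\frac{A_t}{A_0}=-\pi_-L^c_t+\pi_+U^c_t+\sum_{s\le t}\Big(\log\frac{1+e^{l-\Delta L_s}}{1+e^l}+\log\frac{1+e^{u-\delta+\Delta U_s}}{1+e^{u-\delta}}\Big),
\end{equation}
where $L^c$ and $U^c$ are the continuous parts.

\subsection{Construction of the Shadow Price}

Let $\mathcal C$ be the set of nonincreasing, $\gamma$-Lipschitz functions $f:\mathbb R\to[-\delta,0]$. It is convex, and compact for locally uniform convergence. For $f\in\mathcal C$ and $a,b>0$, put
\[
w(y)=\pi(y+f(y)),\qquad G(a,b)=a\exp\int_{-\infty}^{\log(b/a)}w(y)\,dy,\qquad H=G^p/p .
\]
Then $G_b/G_a=e^f$ and $a+(1-\ve)b\le G\le a+b$. The function $G$ is homogeneous, and concave because $b^2G_{bb}=Gw(1-w)f'\le0$. It extends continuously to the axes. Its tangent planes dominate $G(1,0)=1$, and $G=G_a(a+e^fb)$. Hence $1\le G_a\le1/(1-\ve)$, and $H_a,H_b$ are comparable to $(a+b)^{-\gamma}$. Finally,
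\begin{equation}\label{eq:mono}
\frac d{dy}\log H_a(1,e^y)=-w(\gamma+f')\le0,\qquad
\frac d{dy}\log\big(e^{\gamma y}H_b(1,e^y)\big)=(1-w)(\gamma+f')\ge0 .
\end{equation}

\begin{lemma}\label{lem:mart}
There are $f\in\mathcal C$ and real numbers $l<u$ and $0<\beta\le g(\pi_\pm)$, such that $f=0$ on $(-\infty,l]$, $f=-\delta$ on $[u,\infty)$, and the following processes are martingales under the band policy on $[l,u]$:
\[
M_t=e^{-p\beta t}G(A_t,B_t)^p,\qquad M^0_t=e^{-p\beta t}H_a(A_t,B_t),\qquad M^1_t=e^{-p\beta t+X_t}H_b(A_t,B_t).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discrete dates.} Let $\tau=2^{-n}$. For $f\in\mathcal C$ define
\[
\hat H(a,b)=\hat G(a,b)^p/p=E[H(a,be^{X_\tau})],\qquad\hat f(y)=\log(\hat H_b/\hat H_a)(1,e^y).
\]
As $\hat H$ is concave and homogeneous, $\hat f$ is nonincreasing. The two monotonicity properties in \eqref{eq:mono} pass to $\hat H$ under the expectation, so $\hat f(y)+\gamma y$ is nondecreasing. Thus $f\mapsto(\hat f\wedge0)\vee(-\delta)$ maps $\mathcal C$ into itself, and it is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point $f_n$.

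The logarithmic derivative of $(\hat G_n/G_n)(1,e^y)$ is $\pi(y+\hat f_n)-\pi(y+f_n)$. It is positive where $\hat f_n>0$, zero on the interval $I_n=\{-\delta\le\hat f_n\le0\}$, and negative where $\hat f_n<-\delta$. The concave functions
\[
g_n(\pi)=\big(E[(1+\pi(e^{X_\tau}-1))^p]^{1/p}-1\big)/\tau
\]
converge to $g$ on $(0,1)$ by It\^o's formula. If $I_n$ is empty, then $f_n$ is constant, and $\hat G_n/G_n=1+\tau g_n(w_n)$ is monotone. This is impossible for large $n$, because $\pi_*\in(0,1)$. So $\hat G_n/G_n$ attains its maximum, denoted by $e^{\beta_n\tau}$, on $I_n$.

Letting $y\to-\infty$ shows that $\beta_n\ge0$. By concavity, $G_n(1,e^{y+z})\le G_n(1,e^y)(1+w_n(y)(e^z-1))$, whence
\begin{equation}\label{eq:betan}
\beta_n\le g_n(w_n(y))\le(e^{\mu\tau}-1)/\tau,\qquad y\in I_n .
\end{equation}
Along a subsequence $\beta_n\to\beta$ and $f_n\to f$. Iterating $\hat H_n\le e^{p\beta_n\tau}H_n$ and passing to the limit,
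\begin{equation}\label{eq:super}
E[H(a,be^{X_1})]\le e^{p\beta}H(a,b).
\end{equation}

\emph{Step 2: the bands stay bounded.} Suppose that $\beta=0$. In \eqref{eq:super} take $a=1$, subtract $H(1,0)$, divide by $b$, and let $b\downarrow0$. Fatou's lemma gives $e^\mu\le1$, contradicting $\mu=g'(0+)>0$.

Suppose next that $\beta\le g(1)$. Then \eqref{eq:super} holds with $g(1)$ in place of $\beta$, and with equality at $a=0$, since $E[e^{pX_1}]=e^{pg(1)}$. The same argument in the variable $a$ gives $E[e^{-\gamma X_1}]\le E[e^{pX_1}]$. This contradicts $\log E[e^{pX_1}]-\log E[e^{-\gamma X_1}]=g'(1-)<0$.

Hence $\beta$ exceeds both $g(0+)=0$ and $g(1-)=g(1)$. By \eqref{eq:betan} and the concavity of $g_n$, the sets $w_n(I_n)$ eventually stay in a compact subset of $(0,1)$. So the intervals $I_n=[l_n,u_n]$ are uniformly bounded, with $f_n(l_n)=0$, $f_n(u_n)=-\delta$, and $u_n-l_n\ge\delta/\gamma$. Along a further subsequence they converge to an interval $[l,u]$, and \eqref{eq:betan} gives $\beta\le g(\pi_\pm)$.

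\emph{Step 3: martingales.} Consider the policy that starts in $I_n$, from a position converging to $(A_0,B_0)$, and trades back to $I_n$ at each multiple of $\tau$. On the two sides of $I_n$, the function $G_n$ is a multiple of $a+b$ and of $a+(1-\ve)b$, respectively. Trades therefore change neither $H_n$ nor its gradient. On $I_n$, the functions $\hat H_n$ and $e^{p\beta_n\tau}H_n$ agree, and so do their gradients. The analogues of $M,M^0,M^1$ are thus martingales on the grid.

This policy is given by \eqref{eq:refl} and \eqref{eq:A} for the sampled path of $X$, which converges to $X$ in the Skorokhod topology. By (R1), after mapping $I_n$ affinely to a fixed interval, the reflections converge too. The summands in \eqref{eq:A} equal $-\pi_-\Delta L+\pi_+\Delta U$ up to quadratic terms. Hence $(A^n_t,B^n_t)\to(A_t,B_t)$ almost surely, for each $t$.

It remains to check uniform integrability. A purchase lowers $\log A^n$ by at most $\Delta L^n\wedge c$. By (R4), $A^n_t\ge e^{-c(1+\cN_t)}$, where $\cN$ is defined for the width $\delta/\gamma$. The variable $\cN_t$ has all exponential moments under $P$, and also under $e^{X_t-\mu t}dP$, where $X$ is again a L\'evy process. This dominates the analogues of $M^0_t$ and $M^1_t$, and that of $M_t$ if $p<0$. If $0<p<1$, use instead $E[A^n_t+B^n_t]\le ce^{\mu t}$. The martingale property follows at dyadic times, and by right-continuity at all times.
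\end{proof}

\subsection{Verification}

\begin{proof}[Proof of Theorem~\ref{th:shadow}]
The price $\tilde S=Se^{f(\Up)}=S_0S^0M^1/M^0$ lies within the spread. It equals the ask price when the band policy buys, and the bid price when it sells. Write $G_t=G(A_t,B_t)$.

Let $(\psi^0,\psi)$ be admissible. Integration by parts and the budget equation show that $\psi^0M^0+\psi S_0M^1$ is a local martingale plus a nonincreasing process. It dominates $M^0\Xi^\psi/S^0\ge0$, so it is a supermartingale. Its initial value is at most $A_0H_a+B_0H_b=G_0^p$, because the initial trade of the band policy takes place at $\tilde S_0$. Since $G_a\ge1$, we have $M^0_T\ge M_T/G_T$. Under the probability $d\hat P=(M_T/M_0)dP$, it follows that $\hat E[\Xi^\psi_T/(S^0_TG_T)]\le1$. By Jensen's inequality,
\[
E[(\Xi^\psi_T)^p]^{1/p}=G_0e^{(r+\beta)T}\,\hat E\Big[\Big(\frac{\Xi^\psi_T}{S^0_TG_T}\Big)^p\Big]^{1/p}\le G_0e^{(r+\beta)T}.
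\]
The same argument applies to any nonnegative wealth process obtained by frictionless trading at $\tilde S$. For the band policy, $\Xi^\varphi_T\ge(1-\ve)S^0_TG_T$. This gives the second inequality in \eqref{eq:finite}, and hence long-run optimality in both markets.
\end{proof}

\section{Trading Volume and the Liquidity Premium}

It remains to link the portfolio problem to \eqref{eq:Lambda}. Here $q=\ve/\kappa\omega$, the spread is small, all bands lie in $[y_*-1,y_*+1]$, and constants depend only on $X$ and $\gamma$.

Let $j(y)=\log((1+e^y)/(1+e^{y-\delta}))$ be the log-ratio of wealth at ask and at bid prices. Then $|j|,|j'|,|j''|\le\delta$. Under a band policy, the wealth $Y=A+B$ satisfies
\[
Y_t=Y_0\,\mathcal E_t\,e^{-C_t},\qquad C_t=j'(u)U^c_t+\sum_{s\le t}\big(j(u+\Delta U_s)-j(u)\big).
\]
Here $\mathcal E$ is the discounted frictionless wealth for the weight $\pi(\Up_-)$, with $\mathcal E_0=1$. Define the average performance of the band by
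\[
\bar\beta=E[g(\pi(\Up))]-\lim_{T\to\infty}C_T/T .
\]
We have $\Delta U\le|\Delta X|$ and $|j(u+x)-j(u)-j'(u)x|\le2\delta(x^2\wedge x)$. Hence the last limit is $j'(u)\ell(u-l)/2+O(\ve)$. If the band lies within distance $d$ of $y_*$, then $j'(u)=\ve\omega(1+O(d+\ve))$. Expanding $g\circ\pi$ at $y_*$ gives
\begin{equation}\label{eq:average}
g(\pi_*)-\bar\beta=\frac{\kappa\omega^2}2\Big(E[(\Up-y_*)^2]+q\ell(u-l)\Big)\big(1+O(d+\ve)\big)+O(\ve).
\end{equation}

\begin{lemma}\label{lem:average}
For the optimal band, $\beta=\bar\beta+O(\ve)$. For the band in Theorem~\ref{th:main} $iii)$, the equivalent safe rate is at least $r+\bar\beta-O(\ve)$.
\end{lemma}

\begin{proof}
Let $k$ be a function on the band with Lipschitz constant $O(\ve)$, let $b\in\mathbb R$, and put
\[
N_t=k(\Up_t)+\int_0^t\big(g(\pi(\Up_s))-b\big)ds-C_t,\qquad F_t=Y_t^pe^{pk(\Up_t)-pbt}=Y_0^pD_te^{pN_t}.
\]
Here $D_t=\mathcal E_t^p\exp(-p\int_0^tg(\pi(\Up_s))ds)$ is a positive local martingale, by the definition of $g$. Suppose that $N$, or equivalently $F$, is a semimartingale. Then
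\[
\frac{dF}{F_-}=\frac{dD}{D_-}+p\,dN+\frac{p^2}2d[N]^c+p\frac{d[D,N]^c}{D_-}+\Big\{\frac D{D_-}(e^{p\Delta N}-1)-p\Delta N\Big\}.
\]
Comparing sums of squared increments of $k(\Up)$ and $\Up$ gives $d[N]^c\le c\ve^2dt$. Hence $|d[D,N]^c|\le c\ve D_-dt$. Also $|\Delta N|\le c\ve(|\Delta X|\wedge1)$, and $D/D_-=(1+\pi(\Up_-)(e^{\Delta X}-1))^p$. For a jump $z$, the term in braces is therefore bounded by $c\ve(z^2\wedge1)(1+e^z)$, which is $\nu$-integrable. Compensating the jumps,
\begin{equation}\label{eq:FN}
\frac{dF_t}{F_{t-}}=d(\text{local martingale})+p(dN_t+\vartheta_tdt),\qquad|\vartheta_t|\le c\ve .
\end{equation}

For the optimal band, take $b=\beta$ and $k(y)=\log(G(1,e^y)/(1+e^y))$, so that $|k'|=|w-\pi|\le\delta$. Then $F=M$ is a martingale. By \eqref{eq:FN}, $N+\int\vartheta\,dt$ is a local martingale. It is a martingale, because its quadratic variation is integrable. Since $E[N_T]/T\to\bar\beta-\beta$, the first claim follows.

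For the band in $iii)$, take $b=\bar\beta$ and
\[
k(y)=\lim_{T\to\infty}E\Big[\int_0^T\big(g(\pi(\Up_t))-\bar\beta\big)dt-C_T\,\Big|\,\Up_0=y\Big].
\]
The limit exists, boundedly in $y$, by coupling with the stationary solution. This band contains $y_*$, so $|(g\circ\pi)'|\le ch_q$ on it. By (R2), the Lipschitz constant of $k$ is at most $ch_qE[\theta_{h_q}]+\delta$, which is $O(\ve)$ by \eqref{eq:doubling}. The Markov property shows that $N$ is a martingale. By \eqref{eq:FN}, $F\exp(-p\int\vartheta\,dt)$ is then a positive local martingale, and hence a supermartingale. If $0<p<1$ it is a martingale, because on $[0,T]$ it is bounded by a multiple of $Y^p$, and $e^{-\mu t}Y_t$ is a supermartingale. For either sign of $p$, we obtain $E[F_T]^{1/p}\ge F_0^{1/p}e^{-c\ve T}$. This proves the second claim.
\end{proof}

The next lemma shows that all nearly optimal widths generate the same volume.

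\begin{lemma}\label{lem:volume}
Let $\tilde X$ be centered, and differ from $X$ by a process of integrable variation as in Lemma~\ref{lem:width}. Then $\Lambda(q)\sim\tilde\Lambda(q)$ and $q=o(\Lambda(q))$. If widths $x_q$ satisfy $v(x_q)+q\ell(x_q)=\Lambda(q)+O(q)$, then $\ell(x_q)\sim\tilde\Lambda'(q)$. In particular, $\ell(x_q)\sim\ell(h_q)$ and $\cR_X\sim\cR_{\tilde X}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, $\tilde\Lambda(q)/q\ge\tilde\Lambda'(q)\asymp\tilde J(\tilde h_q)\to\infty$. Together with $\Lambda=\tilde\Lambda+O(q)$, this gives the first claims. For fixed $k>0$ we have $v(x_q)+kq\ell(x_q)\ge\Lambda(kq)$. By concavity of $\tilde\Lambda$,
\[
(k-1)q\ell(x_q)\ge\tilde\Lambda(kq)-\tilde\Lambda(q)-O(q)\ge(k-1)q\tilde\Lambda'(kq)-O(q).
\]
This bounds $\ell(x_q)$ from below if $k>1$, and from above if $k<1$. Divide by $q\tilde\Lambda'(q)$, let $q\downarrow0$, and then let $k\to1$, using \eqref{eq:reg}. The last assertion is the case $x_q=h_q$.
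\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the optimal bands $[l,u]$ of Theorem~\ref{th:shadow}, and let $\tilde X_t=X_t-tE[X_1]$.

\emph{Items $i)$ and $iii)$.} By Lemmas~\ref{lem:width} and~\ref{lem:order} and by $J(x)=O(1/x)$, we have $\Lambda(q)=O(\ve^{2/3})$. By \eqref{eq:doubling}, $h_q=O(\ve^{1/3})$. Lemma~\ref{lem:average} and \eqref{eq:average} then show that the band in $iii)$ has an equivalent safe rate of at least
\begin{equation}\label{eq:lower}
r+g(\pi_*)-\frac{\kappa\omega^2}2\Lambda(q)-O(\ve).
\end{equation}
Thus $g(\pi_*)-\beta=O(\ve^{2/3})$. Since $\beta\le g(\pi_\pm)$, the optimal band lies within $O(\ve^{1/3})$ of $y_*$. Lemma~\ref{lem:average} and \eqref{eq:average} therefore apply to it, and give
\[
g(\pi_*)-\beta=\frac{\kappa\omega^2}2\Big((E[\Up]-y_*)^2+v(u-l)+q\ell(u-l)\Big)+O(\ve).
\]
The expression in parentheses is at least $\Lambda(q)$. Comparison with \eqref{eq:lower} proves $i)$ and $iii)$, and also
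\begin{equation}\label{eq:near}
v(u-l)+q\ell(u-l)=\Lambda(q)+O(q),\qquad(E[\Up]-y_*)^2=O(q).
\end{equation}

\emph{Item $ii)$.} The function $x\mapsto\max_\pi\{g(\pi)-\pi x\}$ decreases strictly on $[0,\mu]$ from $g(\pi_*)$ to $0$. It is smooth near zero, with slope $-\pi_*$ there. So $\lip$ is well defined, and equals $(g(\pi_*)-\beta)/\pi_*+O(\ve^{4/3})$. By Lemma~\ref{lem:volume},
\begin{equation}\label{eq:lip}
\lip\sim\frac{\kappa\omega^2}{2\pi_*}\Lambda(q)\sim\frac{\kappa\omega^2}{2\pi_*}\tilde\Lambda(q),
\end{equation}
and \eqref{eq:order} gives the order of the premium.

\emph{Item $iv)$.} A purchase with $\Delta L=x$ adds $\log\pi(l)-\log\pi(l-x)$ to share turnover, and $\pi(l)-\pi(l-x)$ to wealth turnover. A sale with $\Delta U=x$ adds the increments of the same two functions from $u-\delta$ to $u-\delta+x$. Continuous trades contribute the corresponding derivatives. Both $\pi(\cdot)$ and $\log\pi(\cdot)$ have bounded first and second derivatives, and $\int(z^2\wedge|z|)\nu(dz)<\infty$. Therefore
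\[
\sht=\frac{2-\pi_--\pi_+}2\,\ell(u-l)+O(1),\qquad
\wet=\frac{\pi_-(1-\pi_-)+\pi_+(1-\pi_+)}2\,\ell(u-l)+O(1).
\]
By \eqref{eq:near} and Lemma~\ref{lem:volume}, $\ell(u-l)\sim\ell(h_q)\to\infty$, which proves $iv)$.

\emph{Item $v)$.} By \eqref{eq:lip} and $iv)$, $\cR(\ve)\sim\cR_X(q)\sim\cR_{\tilde X}(q)$. The outer bounds in \eqref{eq:bounds} follow from $0\le v\le Q\ell$ for $\tilde X$, and the inner bounds from Lemma~\ref{lem:index}. If $V$ is slowly varying, then $X$ is regular with $\alpha=2$. So Lemmas~\ref{lem:regular} and~\ref{lem:converse} give \eqref{eq:iff}.

If small jumps are symmetric or one-sided, take instead for $\tilde X$ the centered process with Gaussian coefficient $\sigma$ and L\'evy measure $\tilde\nu$. Couple it with $X$ by sharing the Brownian part and the jumps with intensity $\nu\wedge\tilde\nu$. Then $\tilde X-X$ has integrable variation, so again $\cR\sim\cR_{\tilde X}$. By \eqref{eq:sharp}, $\cR_{\tilde X}\le3/4$.

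\emph{Item $vi)$.} Lemma~\ref{lem:regular} gives the limit of $\cR$ and, for $\alpha>1$, the formula for $h$. It also gives $\Lambda(q)\sim\frac{\alpha+1}{\alpha-1}v(h)\sim\frac{\rho(1-\rho)}{\alpha-1}h^2$, and \eqref{eq:lip} yields the premium. As $\ell$ is regularly varying with negative index, $\ell(u-l)\sim\ell(h)$ implies $u-l\sim h$. Since $q=o(h^2)$, \eqref{eq:near} shows that $l+\rho h=y_*+o(h)$. The formulas for $\pi_\pm$ follow, because $\pi'(y_*)=\omega$ and $\delta=o(h)$.
\end{proof}

\end{document}
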